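# Learning Minor Closed Graph Classes with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how many membership and equivalence queries are needed to learn a class of graphs closed under taking minors. An obstruction set of $s$ graphs and total size $S$ can be learned with $s+1$ equivalence queries and $O(S\log S)$ membership queries, however large the counterexamples are, and both bounds are best possible. The time is polynomial in the size of the counterexamples, though not in $S$. For classes of planar graphs or of bounded treewidth, we obtain fully polynomial time with a number of queries polynomial in $S$ alone.

## 1 Introduction

The subject of this paper is the cost of identifying an unknown minor closed class of graphs by asking questions about it. Familiar examples are the forests, the graphs embeddable in a given surface and the graphs of bounded treewidth. By the theorem of Robertson and Seymour [18], each such class is determined by finitely many minimal excluded minors, called its obstructions.

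Shawe-Taylor, Domingo, Bodlaender and Abello [21] proved that the obstructions can be found in polynomial time in Angluin's model of membership and equivalence queries [4]. Their algorithm shrinks each counterexample to an obstruction, one edge or vertex at a time. For $s$ obstructions it uses $s+1$ equivalence queries, counting the final successful one, and $O(sn)$ membership queries, where $n$ is the size of the largest counterexample. Domingo and Shawe-Taylor [8] added a negative result for equivalence queries alone. We know of no later improvement of the upper bound.

The number $n$ is chosen by the Teacher and may be arbitrarily large compared with the target. We remove it from the bound. With the same number of equivalence queries, an obstruction $H$ can be extracted from any counterexample by $O(|H|\log|H|)$ membership queries, and by $O(|H|)$ if $H$ is planar. Simply trying the small minors of the counterexample in turn would take a number of queries exponential in $|H|$. We also prove that our total number of queries is optimal up to a constant factor, and that not even one equivalence query can be saved.

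The new algorithm performs minor tests, so its running time is polynomial in $n$ but not in $|H|$. We give two versions that are polynomial in both. The first applies to every class. It never exceeds the bound of [21] by more than a constant factor, and it attains the optimal bound on all sufficiently large counterexamples. The second applies to classes of planar graphs and to classes of bounded treewidth. It uses a number of queries polynomial in the size of the obstruction set, on counterexamples of every size.

The closest earlier results concern monotone Boolean functions. There, binary search finds a minimal term of $r$ variables below an example of length $n$ with $O(r\log n)$ queries [1, 10]. For graphs this method finds a minimal *subgraph* outside the class, which may contain long paths and be nearly as large as the counterexample. We instead apply the halving principle [4, 12] to the set of small minors of the counterexample. General forms of this principle [11] bound the number of queries by a certificate size times the logarithm of the number of concepts. A splitting property of the minor order lets us avoid the first factor, with no additional equivalence queries.

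Section 2 collects the definitions and the results that we quote. Section 3 proves the main theorem, Section 4 treats planar classes and bounded treewidth, and Section 5 gives the lower bounds. The last section says what remains open.

## 2 Definitions and Known Results

Graphs are finite and simple, and are counted up to isomorphism. A graph $G$ with $v(G)$ vertices and $e(G)$ edges has size $|G|=v(G)+e(G)$. Logarithms are to base 2.

A *one-step minor* of $G$ arises by deleting a vertex, deleting an edge or contracting an edge. We write $H\preceq G$ if $H$ is reached from $G$ by zero or more such steps. Equivalently, $G$ contains a *model* of $H$. This consists of disjoint trees $T_u$, one for each vertex $u$ of $H$, and for each edge $uu'$ of $H$ an edge between $T_u$ and $T_{u'}$, called its *representative*.

The target $\mathcal G$ is a non-empty class closed under $\preceq$. Its members are *positive* and all other graphs are *negative*. The minimal negative graphs form the obstruction set $\mathrm{ob}(\mathcal G)$. When loops or parallel edges occur during a computation, a graph is classified by its underlying simple graph. The Learner has two kinds of query.

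- ◇ In a **membership** query it names a graph and is told whether the graph is positive.
- ◇ In an **equivalence** query it conjectures an obstruction set. The Teacher either accepts it or returns any graph that the conjecture misclassifies.

Learners are deterministic. Polynomial time means polynomial in the total size $S$ of the obstructions and the size of the largest counterexample received so far.

We state our bounds in terms of the number of bits needed to describe a graph. There are at most $(k+1)^{2k}$ graphs of size at most $k$, since each can be written as a list of $k$ pairs from $\{0,\dots,k\}$. There are at most $2^{v^2}$ graphs with at most $v$ vertices. At most $2^{\gamma v}$ of these are planar, for an integer constant $\gamma\ge4$ [22]. Put

$$\lambda(H)=2+\min\Big\{\big\lceil 2|H|\log(|H|+1)\big\rceil,\ v(H)^2,\ \gamma\, v(H)\Big\},$$

where the last entry is present only if $H$ is planar. Then

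$$|H|\le\lambda(H),\qquad\text{and at most } 2^L \text{ graphs } H \text{ have } \lambda(H)\le L. \tag{1}$$

Let $\Lambda(\mathcal G)$ be the sum of $\lambda(H)$ over $\mathrm{ob}(\mathcal G)$. Thus $\Lambda(\mathcal G)=O(S\log S)$.

Robertson and Seymour [17] showed that a fixed minor can be detected in cubic time. We quote a recent version with explicit bounds. The choice affects only our time estimates.

**Theorem 1** *[7] Whether $H\preceq G$ can be decided in time $2^{2^{\mathrm{poly}(|H|)}}|G|^2$.*

The next statement is the linear form of the inner loop of [21]. We include a proof to fix the constant.

**Proposition 2** *[21] There is a polynomial time procedure* `Minimise` *that, given a negative graph $G$, finds an obstruction $H\preceq G$ with at most $2|G|$ membership queries.*

**Proof:** Take the edges in turn, retaining any loops and parallel edges that arise. Delete the edge if the result is negative. Failing that, contract it if the result is negative. Failing both, keep it. Then delete isolated vertices as long as the graph stays negative.

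Operations on different edges commute. So deleting or contracting an edge of the final graph gives a minor of a graph that was found positive. Hence the final graph is simple and all its one-step minors are positive. ∎

The remaining tools are needed only in Section 4. The *boundary* of a set of edges consists of the vertices incident both with an edge in the set and with an edge outside it. A *branch decomposition* of a graph is a rooted binary tree whose leaves are the edges of the graph. Write $E_x$ for the set of leaves below the node $x$. The *width* of the decomposition is the largest size of the boundary of any $E_x$, and the least possible width is the branchwidth $\mathrm{bw}$. It is related to treewidth by $\mathrm{bw}\le \mathrm{tw}+1\le\max\{2,\frac32\mathrm{bw}\}$ [16].

**Proposition 3**

*(a) [5, 16] For fixed $w$, one can decide in polynomial time whether a graph has treewidth at most $w$, and if so find a branch decomposition of width at most $w+1$.*

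*(b) [19, 20] The branchwidth of a planar graph is computable in polynomial time. There is a constant $c$ such that a planar graph of branchwidth at least $ck$ has every planar graph of size at most $k$ as a minor.*

*(c) [9, 14, 20] For a connected bridgeless graph drawn in the sphere, one can find in polynomial time a branch decomposition of minimum width with the following property. For each non-root node $x$, a simple closed curve that meets the drawing exactly in the boundary of $E_x$ separates $E_x$ from the other edges.*

*(d) [15, 17] Disjoint paths between prescribed pairs of vertices can be found in polynomial time, when they exist, if the number of pairs is fixed. The same holds for any number of pairs if the graph is drawn in a cylinder with the prescribed vertices on its rims.*

*(e) [2, 3] If $G$ is planar or has treewidth bounded by a constant, then $H\preceq G$ can be decided in time $2^{O(|H|^2)}|G|^{O(1)}$.*

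## 3 Learning minor closed classes with few queries

Our main theorem is the following.

**Theorem 4** *There is a Learner that constructs the obstruction set of any minor closed class $\mathcal G$ using $|\mathrm{ob}(\mathcal G)|+1$ equivalence queries and at most $50\,\Lambda(\mathcal G)$ membership queries. It needs no advance information about $\mathcal G$.*

*More precisely, from each counterexample $G$ it obtains a new obstruction $H$ with at most $\min\{50\lambda(H),\,3|G|\}$ membership queries, in time $g(|H|)\,|G|^4$, where $g(k)=2^{2^{\mathrm{poly}(k)}}$.*

For a set $C$ of graphs and a graph $Q$, let $C(Q)=\{H\in C: H\preceq Q\}$. The proof rests on the fact that a large graph can always be made smaller without losing too many of its small minors.

**Lemma 5** *Let $C$ be a set of graphs of size at most $L$, where $L\ge1$, and let $|Q|\ge 9L$. Then $Q$ has a one-step minor $Q'$ with $|C(Q')|\ge|C(Q)|/3$.*

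**Proof:** Call the edges and the isolated vertices of $Q$ its *items*, and let $p$ be their number. Since $|Q|\le3p$, we have $p\ge3L$. Consider the at most $2p$ operations that delete an item or contract an edge.

Fix a model of some $H\in C(Q)$. At most $|H|\le L$ items are representatives, or isolated vertices used by the model. Any other item is either an edge of a tree $T_u$, and can be contracted, or is unused, and can be deleted. In both cases $H$ remains a minor.

So $H$ survives at least $p-L\ge2p/3$ operations, which is at least a third of them. Averaging over $H$ gives the lemma. ∎

**Proof of Theorem 4:** The outer loop is that of [21]. The Learner conjectures the set of obstructions found so far. Such a conjecture accepts all of $\mathcal G$. Hence a counterexample $G$ is negative and has no known obstruction as a minor, and any obstruction $H\preceq G$ is new. The Learner finds one by the following procedure.

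```
Procedure Reduce(G);
  J := G;  L := 1;
  Loop                                   /* phase L */
    C := { H : lambda(H) <= L and H is a minor of J };
    While C <> {} Do Begin
      Q := J;                            /* choose the next query */
      While |Q| >= 9L And |C(Q)| > (3/4)|C| Do
        Q := a one-step minor Q' of Q with |C(Q')| largest;
      If MembershipQuery(Q) Then C := C - C(Q)
      Else If |Q| < 9L Then Return Minimise(Q)
      Else Begin J := Q;  C := C(Q) End
    End;
    L := 2L
  End;
```

Throughout phase $L$ the following invariant holds: $J$ is a negative minor of $G$, all members of $C$ are minors of $J$, and $C$ contains every obstruction $H\preceq J$ with $\lambda(H)\le L$. It is true when the phase begins. If $Q$ is positive, then so are the graphs removed from $C$, and none of them is an obstruction. If $Q$ is negative and replaces $J$, then only graphs that are not minors of $Q$ are removed.

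Consequently, if phase $L$ ends with $C$ empty, no obstruction with $\lambda(H)\le L$ is a minor of $J$. Since $J$ is only ever replaced by one of its minors, we obtain:

$$\text{during phase } L, \text{ every obstruction } H\preceq J \text{ has } \lambda(H)>L/2. \tag{2}$$

We now count the queries in one phase. The search for $Q$ starts with $C(Q)=C$, and it takes a step only when $|C(Q)|>\frac34|C|$. By (1) and Lemma 5, it stops with $|C(Q)|>\frac14|C|$. A positive answer therefore removes more than a quarter of $C$. A negative answer either leads to `Minimise`, or comes with $|Q|\ge 9L$ and hence $|C(Q)|\le\frac34|C|$.

Thus every query that does not lead to `Minimise` multiplies $|C|$ by at most $\frac34$. Initially $|C|\le2^L$, so the phase asks at most
$$1+\frac{L}{\log(4/3)}\le 3.5\,L$$
queries.

Only finitely many obstructions are minors of $G$, and at least one is a minor of $J$. So by (2) the procedure returns, say in phase $L$, an obstruction $H\preceq J$ with $L<2\lambda(H)$. The phases $1,2,4,\dots,L$ ask fewer than $7L$ queries in total, and `Minimise` asks fewer than $18L$. The sum is less than $25L<50\lambda(H)$.

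For the other bound, the phases with $9L\le|G|$ ask fewer than $7|G|/9$ queries in total. In a later phase, the first query is $J$ itself and leads to `Minimise`. Hence at most $|G|$ queries precede that call, and at most $3|G|$ are asked altogether.

Finally, choosing a query takes at most $|G|$ steps. Each step examines at most $2|G|$ one-step minors and makes at most $2^L$ minor tests on each. By Theorem 1, the work up to the end of phase $L$ takes time $F(L)|G|^4$, for an increasing function $F(L)=2^{2^{\mathrm{poly}(L)}}$. Choose $g$ so that $g(|H|)\ge F(2\lambda(H))$ for all $H$. ∎

**Corollary 6** *Every minor closed class $\mathcal G$ can be learned in polynomial time with $|\mathrm{ob}(\mathcal G)|+1$ equivalence queries, as follows. A counterexample $G$ that yields the obstruction $H$ costs at most $3|G|$ membership queries, and at most $50\lambda(H)$ if $|G|\ge g(|H|)$. In particular, the number of queries is bounded in terms of $\mathcal G$ alone.*

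**Proof:** Run `Reduce`. If it has not called `Minimise` after $|G|^5$ steps, interrupt it and apply `Minimise` to the current $J$. Either way the time is polynomial and at most $3|G|$ queries are asked. Without an interruption, Theorem 4 applies. An interruption in phase $L$ implies $|G|<F(L)$. By (2), the obstruction $H$ then found satisfies $|G|<F(2\lambda(H))\le g(|H|)$. ∎

## 4 Learning planar classes and classes of bounded treewidth

Corollary 6 promises no saving on counterexamples of intermediate size. For two broad families of targets we can deal with those as well.

**Theorem 7** *Let $\mathcal P$ be the class of planar graphs, or the class of graphs of treewidth at most a fixed $w$. The minor closed classes $\mathcal G\subseteq\mathcal P$ can be learned in polynomial time with $|\mathrm{ob}(\mathcal G)|+1$ equivalence queries and a number of membership queries polynomial in the total size of $\mathrm{ob}(\mathcal G)$, whatever the counterexamples.*

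We cut the counterexample into pieces with small boundaries, and replace most of the pieces by a few edges each. The idea of replacing such pieces comes from kernelization [6]. Here the Teacher's answers select the replacements. The first step is a standard partition of a tree.

**Lemma 8** *Let $J$ have $m$ edges and treewidth at most $b$, and let $2\le r\le m$. Suppose that $b$ is fixed or $J$ is planar. In polynomial time the edges of $J$ can be partitioned into $O(m/r)$ pieces, each with at most $r$ edges and $O(b)$ boundary vertices.*

*In the planar case we also get a drawing of $J$ in the sphere such that the boundary vertices of each piece lie on the frontiers of at most two open discs disjoint from that piece.*

**Proof:** For fixed $b$, take the decomposition of Proposition 3(a). In the planar case, ignore isolated vertices, connect the components by new bridges, and put every edge in a triangle with a new vertex. The result is planar, connected and bridgeless, with $O(m)$ edges and treewidth at most $\max\{b,2\}$. Take its decomposition from Proposition 3(c), and discard the added edges at the end.

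Call a node $x$ *heavy* if $|E_x|>r/2$, and *light* otherwise. The heavy nodes form a subtree with $O(m/r)$ leaves. Each such leaf has two light children $x$, and we make each of their sets $E_x$ a piece.

The nodes with exactly one heavy child form $O(m/r)$ paths. Cut each path greedily into segments whose light children carry at most $r$ edges in total. All segments but the last on each path carry more than $r/2$ edges. Each segment gives a piece of the form $E_x\setminus E_y$, with $y$ below $x$.

The boundary of such a piece lies within those of $E_x$ and $E_y$. In the planar case, the curves for $x$ and $y$ bound the required discs. ∎

We regard a piece $Y$ as a subgraph. Its vertices outside its boundary $B$ are *interior*, and they belong to no other piece. The sets of boundary and interior vertices are left unchanged when edges are later deleted.

A *routing* of $Y$ is a possibly empty union of disjoint non-trivial paths in $Y$, all of whose ends are in $B$. Its *pattern* is the graph on $B$ obtained by suppressing the interior vertices of $Y$ on these paths. A pattern has at most $|B|$ edges. To *straighten* $Y$ is to replace its edges and interior vertices by the pattern of a routing. This produces a minor of the whole graph.

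A piece $Y$ is *clean* for a model $M$ if the edges of $M$ in $Y$ form a routing, none of them is a representative, and no isolated vertex of $M$ is interior to $Y$. Each path of that routing then lies in a single tree $T_u$. So replacing the routing by its pattern, or by another routing with the same pattern, again gives a model of the same graph.

**Lemma 9** *A minor $H$ of a graph divided into pieces has a model for which all but at most $7|H|$ pieces are clean.*

**Proof:** Take a model $M$ minimal under inclusion. Each $T_u$ is a single vertex, or each of its leaves is an end of a representative. In particular, $T_u$ is a single vertex if $u$ has degree at most 1.

If $u$ has degree $d\ge2$, then $T_u$ together with its representatives is a tree with $d$ leaves. In such a tree the degrees that exceed 2 sum to at most $3(d-2)$.

Mark the representatives, the edges of $M$ at vertices of degree at least 3 in $M$, and the isolated vertices of $M$. There are at most $7e(H)+v(H)$ marks. Both ends of an unmarked edge of $M$ have degree 2 in $M$, and the unmarked edges form a forest. So a piece with no marked edge and no marked interior vertex is clean. Each mark affects at most one piece. ∎

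**Lemma 10** *There is a polynomial time procedure that takes a piece $Y$, as in Lemma 8, of a negative graph of size at most $n$. It either straightens $Y$, or fails after possibly deleting some edges of $Y$. The graph stays negative. The procedure asks $O(1)$ membership queries for fixed $b$, and $O(b^2+b\log n)$ in the planar case.*

*Suppose that it fails, and that $J'$ is then obtained by straightening other pieces or deleting edges from them. Then $Y$ is not clean for any model of an obstruction in $J'$.*

**Proof:** Any graph obtained from $J'$ by a change in $Y$ is a minor of the graph obtained by the same change at the time of failure. So a change that keeps $J'$ negative would also have been accepted at that time.

For fixed $b$ there are boundedly many possible patterns. Find those that come from routings by Proposition 3(d), using a separate copy of a boundary vertex for each pattern edge at it. Query the corresponding straightenings and accept any negative one. Fail if there is none. If $Y$ were clean for a model of an obstruction in $J'$, the pattern of that model would have been accepted.

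In the planar case the procedure has three steps. The second adapts the method of routing along a face used for disjoint paths in a disc [15].

*Step 1.* List the edges of $Y$ that meet $B$. By binary search, delete the longest initial part of the list whose deletion leaves the graph negative. Keep the next edge, if there is one, and repeat on the rest of the list. Fail as soon as more than $2|B|$ edges have been kept. This takes $O(b\log n)$ queries. Deleting a kept edge gives a positive graph, now and at any later time.

*Step 2.* Form an auxiliary graph $Y^\circ$ from $Y$ by removing $B$ and giving each edge-end at $B$ its own new vertex of degree 1, called a *terminal*. There are at most $4|B|$ terminals. In the drawing, this amounts to cutting out a small neighbourhood of each vertex of $B$. By Lemma 8, the terminals then lie on at most two faces of $Y^\circ$.

Put new vertices $z_1,z_2$ in these faces, and join each terminal to one of them without crossings. If one face suffices, leave $z_2$ isolated.

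Consider each corner at $z_1$ or $z_2$ between consecutive edges to distinct terminals $t,t'$. Choose a $t$–$t'$ path $P$ of $Y^\circ$ in the frontier of the face at that corner, if there is one. Ask whether the whole graph stays negative when we delete the edges of $Y^\circ$ that meet $P$ but are not in $P$. If it does, delete them, set $P$ aside by removing its vertices from the auxiliary drawing, and start examining the corners afresh. The step ends when no corner succeeds.

No kept edge is deleted in this step. Each success removes two terminals, so there are $O(b^2)$ queries.

*Step 3.* If $z_1$ and $z_2$ now have different degrees, fail. Otherwise let $p$ be their degree. There are $p$ bijections between their neighbourhoods that reverse the cyclic order, or just the empty one if $p=0$. For each, seek disjoint paths in the remaining part of $Y^\circ$ that join the corresponding terminals. This is the cylinder case of Proposition 3(d).

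If these paths and the paths set aside form a routing of $Y$, query the corresponding straightening. Accept any negative one, and fail if there is none.

Now suppose that the procedure fails although $Y$ is clean for a model $M$ of an obstruction in $J'$. Every kept edge lies in $M$. A routing has at most $2|B|$ edges meeting $B$, so Step 1 did not fail. The edges of $M$ in $Y$ form disjoint paths in $Y^\circ$ that pair up all the terminals. The paths set aside are among them, because they are components of $Y^\circ$ after the deletions. Call the others *strands*.

Assume first that some strand $R$ has both its ends $t,t'$ adjacent to the same $z_i$. With $z_i$ it forms a cycle. Let $\Delta$ be the open side of this cycle that does not contain $z_{3-i}$, and for this $i$ choose $R$ with $\Delta$ minimal. A strand inside $\Delta$ would have both ends adjacent to $z_i$ and would give a smaller region. So $\Delta$ contains no strand, hence no terminal, and hence no edge at $z_i$.

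Therefore $z_it$ and $z_it'$ form a corner whose face lies in $\Delta$. The edge $z_it$ is not a bridge, so the frontier of that face contains a cycle through it. This cycle lies in the closure of $\Delta$, so it uses $z_it'$ and avoids $z_{3-i}$. Thus the last pass of Step 2 tried a path $P$ at this corner. That path lies in the closure of $\Delta$ and misses all the other strands. Replacing $R$ by $P$ gives a model that avoids the edges proposed for deletion. So the corner would have succeeded, a contradiction.

Hence every strand joins a neighbour of $z_1$ to a neighbour of $z_2$. The strands extend to internally disjoint $z_1$–$z_2$ paths in the sphere, and such paths have opposite cyclic orders at their two ends. So Step 3 tried this pairing and found a routing with the same pattern as that of $M$. Its straightening would have been accepted, again a contradiction. ∎

**Lemma 11** *Let $\mathcal G\subseteq\mathcal P$ and let $G$ be negative, with $|G|<n$. Assume that $G$ is planar, or has treewidth at most $w+1$, according to the choice of $\mathcal P$. An obstruction $H\preceq G$ can be found in polynomial time, with $O(|H|^3\log^2 n)$ membership queries in the first case and $O(|H|\log n)$ in the second.*

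**Proof:** We maintain a negative graph $J\preceq G$ and an integer $k$ such that every obstruction that is a minor of $J$ has size greater than $k/2$. Start with $J=G$ and $k=1$, and repeat the following round.

First form a subgraph $J_1$ of $J$. In the planar case, delete edges for as long as this leaves the branchwidth at least $ck$. In both cases, then delete isolated vertices until at most $k$ remain. Every minor of $J$ of size at most $k$ is still a minor of $J_1$, by Proposition 3(b) and because its model uses at most $k$ isolated vertices.

Query $J_1$. If it is positive, double $k$ and end the round. Otherwise put $J=J_1$. Now $J$ has treewidth at most $b$, where $b=O(k)$ in the planar case and $b=w+1$ in the other.

Let $m=e(J)$ and let $c'$ be a sufficiently large constant. If $m\le c'kb$, finish by `Minimise`, with $O(kb)$ queries. Otherwise apply Lemma 8 with $r=\lfloor m/(28k)\rfloor$, which gives $O(k)$ pieces. Apply Lemma 10 to each piece in turn, and take the underlying simple graph of the result as the new $J$. There are two possibilities.

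- ◇ More than $7k$ pieces fail. By Lemmas 9 and 10, no obstruction of size at most $k$ is a minor of the new $J$, and we double $k$.
- ◇ At most $7k$ pieces fail. These retain at most $m/4$ edges. The straightened pieces have $O(kb)$ edges in all, which is at most $m/4$ by the choice of $c'$. So the number of edges is at least halved.

The number of edges never increases. The obstruction $H$ finally found satisfies $k<2|H|<2n$ throughout. So there are $O(\log n)$ rounds. Each asks $O(k^3+k^2\log n)$ queries in the planar case and $O(k)$ in the other. ∎

**Proof of Theorem 7:** We use the same outer loop as before. Let $G$ be a counterexample and put $n=|G|+1$.

If $\mathcal P$ is the planar class and $G$ is not planar, then repeated planarity tests yield a minor $K_5$ or $K_{3,3}$. It is negative, and `Minimise` finishes with $O(1)$ queries. In the other case, if $G$ has treewidth greater than $w$, delete edges for as long as this remains true. The result is negative and has treewidth $w+1$. So we may assume that $G$ is as in Lemma 11.

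Run the phases of `Reduce` with $L^2\le\log n$. By Proposition 3(e) this takes polynomial time, including the listing of all graphs of size at most $L$. If an obstruction $H$ is returned, it has cost at most $50\lambda(H)$ queries.

Otherwise let $L$ be the first phase not run, and apply Lemma 11 to the current $J$. By (2), the obstruction $H$ that it finds satisfies
$$\log n<L^2<4\lambda(H)^2.$$
Fewer than $7L$ queries were asked before Lemma 11 was applied. The total is therefore $O(\lambda(H)^7)$ in the planar case and $O(\lambda(H)^3)$ for bounded treewidth. Summing over the obstructions proves the theorem. ∎

## 5 Lower bounds

Both query bounds of Theorem 4 are optimal, even for Learners with unlimited time. The first proof exhibits a shattered set and then follows the argument of Maass and Turán [13].

**Theorem 12** *Let $\mathcal U$ be a set of $N$ connected graphs, none a minor of another, and let $1\le s\le N/2$. A Learner for the classes whose obstruction set consists of $s$ members of $\mathcal U$ needs more than $\frac{1}{12}s\lfloor\log(N/s)\rfloor$ queries in total in the worst case. This holds even if it may conjecture arbitrary classes of graphs.*

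**Proof:** Put $d=\lfloor\log(N/s)\rfloor$ and $D=sd$. Choose $s$ disjoint groups in $\mathcal U$, each indexed by $\{0,1\}^d$. Consider the targets with one obstruction from each group. They correspond to the vectors $x\in\{0,1\}^D$.

Let $U_{ij}$ be the disjoint union of the graphs in group $i$ whose index has $j$th bit 1. A connected minor of $U_{ij}$ is a minor of one of its components. So $U_{ij}$ is negative exactly when $x_{ij}=1$.

The Teacher keeps the set $X$ of vectors consistent with its answers. It answers a membership query as the majority of $X$ does. Given a conjecture, it returns some $U_{ij}$ on which the conjecture is wrong for at least a quarter of $X$.

Such a graph exists whenever $|X|\ge2^{5D/6}$. Otherwise every coordinate of a uniformly random member of $X$ would take one value with probability above $\frac34$, and so have entropy below $0.82$. This would give $\log|X|<0.82D$.

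By induction, after $t\le D/12$ queries we have $|X|\ge2^{D-2t}\ge2^{5D/6}>1$, so the target is not yet determined. ∎

**Corollary 13** *In the worst case $\Omega(\Lambda(\mathcal G))$ queries are necessary. The query complexity of learning obstruction sets of total size at most $S$ is $\Theta(S\log S)$, and it is $\Theta(S)$ when the obstructions are planar.*

**Proof:** Distinct graphs of equal size are incomparable. Take for $\mathcal U$ the connected graphs with $v$ vertices and with $v-1$, $3v$ or $\lfloor v^2/4\rfloor$ edges. Then $\log N$ is $\Omega(v)$, $\Omega(v\log v)$ or $\Omega(v^2)$, respectively. For the first estimate, divide Cayley's count $v^{v-2}$ by $v!$. For the others, count the labelled graphs that contain a fixed spanning path and divide by $v!$.

In each case $\log N=\Omega(\lambda(H))$ for all $H\in\mathcal U$. So Theorem 12 gives the bound $\Omega(\Lambda(\mathcal G))$ for large $v$ and every $s\le\sqrt N$. The first two families give the lower bounds in terms of $S$, and Theorem 4 gives the upper bounds. ∎

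**Proposition 14** *For every $s$, any Learner for all minor closed classes can be forced to ask $s+1$ equivalence queries on a class with $s$ obstructions, however many membership queries it uses.*

**Proof:** For $1\le i\le s+1$, let $H_i$ consist of $s+1-i$ disjoint edges and some isolated vertices. The numbers of vertices will increase with $i$, so these graphs are incomparable. Let $\mathcal G_i$ have the obstructions $H_1,\dots,H_i$.

The Teacher starts with $i=0$ and answers as for $\mathcal G_i$, with one exception. If $i<s$ and the conjecture is correct for $\mathcal G_i$, it gives $H_{i+1}$ more vertices than any graph seen so far, returns it as a counterexample, and increases $i$. All earlier answers remain valid.

The first $s$ conjectures are thus rejected. Until a further one is made, both $\mathcal G_i$ and some choice of $\mathcal G_{i+1}$ agree with all the answers, so the Learner cannot stop. When it makes conjecture number $s+1$, the answers so far are consistent with some choice of $\mathcal G_s$. ∎

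## 6 Conclusions

The number of queries needed to learn a minor closed class is, in the worst case and up to a constant factor, the number of bits needed to write down its obstruction set. The size of the counterexamples plays no part. A single Learner attains this bound together with the least possible number of equivalence queries.

We have not attained the optimal bound in fully polynomial time for all classes and all counterexamples. Corollary 6 attains it on very large counterexamples, and Theorem 7 gives a polynomial bound for planar classes and bounded treewidth.

Extending Theorem 7 to all classes by similar means would improve minor testing itself. Suppose that a polynomial time procedure reduced every negative graph to an obstruction $H$, by explicit deletions and contractions, with $\mathrm{poly}(|H|)$ queries. Running it on $G$ with every possible sequence of answers would decide $H\preceq G$ in time $2^{\mathrm{poly}(|H|)}|G|^{O(1)}$, one exponential better than Theorem 1. Whether such a procedure exists, or whether queries that are not minors of the counterexample can avoid the difficulty, is left open.
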